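# Knowledge-Free Peer Prediction without a Common Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Knowledge-Free Peer Prediction mechanism of Zhang and Chen elicits unverifiable signals from three or more agents whose common prior satisfies second-order stochastic relevance. We drop the common prior. For two or more risk-neutral agents with finitely many signals, we determine exactly which domains (Borel, belief-closed sets of types) one mechanism can serve. We require *security*: provided the others report their signals truthfully, honesty is strictly best however they rationally complete the rest of their reports.

A domain can be secured if and only if no belief hierarchy occurs in it with two different signals. It can be secured with compact action sets and continuous payments if and only if no hierarchy occurring with one signal is a limit of hierarchies occurring with another. In the second case each agent need only report her signal and accept or decline one bet.

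It follows that one bounded mechanism, depending only on the signal sets, has a strict truthful equilibrium on every finite type space in which different signals come with different hierarchies and every type lies on a cycle of the relation "considers possible." This includes every stochastically relevant common prior. When signals determine beliefs, a compact continuous mechanism can secure all connected stochastically relevant structures. If it secures the full-support ones, it can secure no disconnected one.

**Keywords:** Peer Prediction, Information Elicitation, Belief Hierarchies

## 1. INTRODUCTION

A hospital that surveys patients about pain, or a laboratory that hires people to rate a language model, pays for reports it cannot check. Peer prediction rewards honesty by scoring such reports against one another. The scores must fit what the respondents believe about each other, and the designer seldom knows those beliefs.

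The method of Miller et al. [16] takes the prior as an input. The Bayesian Truth Serum [19] replaces it with forecasts from a large population, and the Robust Bayesian Truth Serum [27] does so for small populations with binary signals. Zhang and Chen [28] showed that a known prior permits strict elicitation exactly when it is *stochastically relevant*, meaning that different signals lead to different posteriors about the other agents. Their main theorem handles an unknown prior, for three or more agents, under the stronger condition of second-order stochastic relevance. They asked whether the gap can be closed, and whether their analysis extends to agents without a common prior.

Without a common prior, agents with the same signal may hold different beliefs, and may be unsure of the beliefs of others. This raises two questions:

- On which collections of belief systems can a single mechanism elicit signals?
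- Which belief systems can be served by a mechanism that is told only the signal sets?

A folklore device, going back to Maskin [13], shows that these questions need some care. One can ask everybody to describe the prior, punish disagreement, and use the agreed description to score the signals. This gives a strict truthful equilibrium on every stochastically relevant common prior. But false descriptions are self-enforcing too, so the incentive to report a signal honestly depends on how the agents coordinate. We ask for more. A mechanism is *secure* if, as long as the others report their signals truthfully, honesty is strictly best under every rational way of completing their other reports.

We answer the first question for finite signal sets and any number $n\ge2$ of risk-neutral agents. A domain of types can be secured exactly when the sets of belief hierarchies belonging to different signals are disjoint (Theorems 1 and 2). It can be secured by a *compact* mechanism, one with compact action sets and continuous payments, exactly when each of these sets avoids the closures of the others (Theorems 1 and 3). In that case one bet per agent is enough, and her signal report affects her own payment only through the stake of that bet.

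For the second question, we identify the finite domains that can be added to every elicitable domain. One mechanism secures all of them (Theorem 4). They include every stochastically relevant common prior, as well as models with private priors, so this strictly extends Zhang and Chen's theorem. For compact secure mechanisms the gap cannot be closed. When signals determine beliefs, the largest class they can serve that contains the full-support stochastically relevant structures is the class of *connected* stochastically relevant structures (Theorem 5).

Section 2 gives the model. Section 3 proves the two characterizations, Section 4 derives the knowledge-free mechanisms, and Section 5 discusses their scope.

### 1.1 Other Related Work

Witkowski and Parkes [26] allow private priors for binary signals by questioning agents before and after their observation. Radanovic and Faltings [21] and Baillon and Xu [2] also relax the common prior, the latter by offering bets. These papers study particular mechanisms under conditions on beliefs. The closest characterization is that of Frongillo and Witkowski [11], who show that mechanisms asking only for a signal correspond to power diagrams of first-order beliefs. We characterize mechanisms with arbitrary additional reports.

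With a common prior, Prelec [20] treats two agents, and Schoenebeck and Yu [23] make truth-telling the best-paid equilibrium, up to relabeling, for three heterogeneous agents. Whitmeyer [25] discusses mechanisms in which the agents report the prior.

Several of our tools come from mechanism design. Our first condition is a version of Neeman's "beliefs determine preferences" property [17, 12]. Extracting a hierarchy level by level, with rapidly decreasing weights, follows Abreu and Matsushima [1], Dekel et al. [9] and Bergemann et al. [5]. Theorem 2 adapts that idea. Security is modeled on interim correlated rationalizability [10], and Theorem 1 uses the standard closed-graph argument for it [9]. Oury and Tercieux [18] study a related continuity requirement.

Eliciting beliefs by random simple choices is due to Becker et al. [4] and Schervish [22]. Chambers and Lambert [8] extend it to beliefs about one's own future beliefs. Lemma 3 uses the Fourier approach to ridge functions of Barron [3] and Breiman [7].

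## 2. THE SETTING

There are $n\ge2$ risk-neutral agents. Agent $i$ observes a signal in a finite set $\Theta_i$, where $|\Theta_i|\ge2$. We write $\Delta(X)$ for the Borel probability measures on $X$, with the weak topology. The subscript $-i$ denotes the product over agents other than $i$.

A *type space* gives each agent a measurable set of types. It measurably assigns to each type a signal and a distribution over the types of the others. These distributions need not come from a common prior. A *signal structure* $p$ is a type space with one type for each signal, so it consists of distributions $p_i(\cdot\mid x)\in\Delta(\Theta_{-i})$. It is an *information structure* if these are the posteriors of a common prior under which every signal has positive probability. Information structures are the model of [28], with the event outcome integrated out.

To compare different type spaces we use the universal type space [14, 6]. Put $X_i^0=\Theta_i$ and $X_i^{k+1}=\Theta_i\times\Delta(X_{-i}^k)$. Let $H_i$ be the inverse limit under the natural projections, and let $B_i=\Delta(H_{-i})$. We use three standard facts.

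- $H_i$ and $B_i$ are compact and metrizable.
- $H_i$ is homeomorphic to $\Theta_i\times B_i$, and $\beta\in B_i$ is determined by its marginals on the spaces $X_{-i}^k$.
- Every type of every type space induces a pair $(x,\beta)\in H_i$. Here $x$ is its signal, and $\beta$ is the distribution that its belief gives to the pairs induced by the others.

We call $\beta$ a *hierarchy* and also call the pair $(x,\beta)$ a type.

**Definition 1.** *A* domain *is a profile $S$ of nonempty Borel sets $S_i\subseteq H_i$ such that $\beta(S_{-i})=1$ for all $(x,\beta)\in S_i$. Write $S_i(x)=\{\beta:(x,\beta)\in S_i\}$. The domain is* stochastically relevant *if $S_i(x)\cap S_i(y)=\emptyset$, and* separated *if $\overline{S_i(x)}\cap S_i(y)=\emptyset$, for all $i$ and all $x\ne y$.*

A domain lists the types that the designer considers possible. A type space *lies in* $S$ if all the pairs it induces do. A signal structure $p$ induces a finite domain $S^p$, with hierarchies $\beta_i^p(x)$. This domain is stochastically relevant exactly when the $p_i(\cdot\mid x)$ are distinct for each $i$, which is the condition of [28].

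Higher-order beliefs matter even for common priors. Consider the two-agent priors
$$\tfrac19\begin{pmatrix}2&2\\1&4\end{pmatrix}\quad\text{and}\quad\tfrac19\begin{pmatrix}4&1\\2&2\end{pmatrix},$$
whose rows are agent 1's signals. Her first signal under the first prior and her second signal under the second prior give her the same forecast. They also give her the same belief about agent 2's signal and forecast. They first differ at the third order.

A *mechanism* has separable metric action sets $A_i$, Borel maps $\gamma_i:A_i\to\Theta_i$, and bounded Borel payments $h_i:\prod_jA_j\to\mathbb R$. Action $a$ *reports* the signal $\gamma_i(a)$. If the mechanism randomizes, $h_i$ is the expected payment. The mechanism is *compact* if each $A_i$ is compact, each $\gamma_i$ is continuous and onto, and each $h_i$ is continuous. Finite mechanisms in which every signal can be reported are compact. So are signal-and-forecast mechanisms with continuous payments.

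A Bayesian Nash equilibrium is *truthful* if every type reports its signal. It is *quasi-strictly truthful* if all best responses do so, and *strict* if best responses are unique. An equilibrium on a domain gives an equilibrium, with the same properties, on each type space lying in it.

**Definition 2.** *A* convention *is a profile of Borel sets $Z_i\subseteq H_i\times A_i$ with the following property. For each $((x,\beta),a)\in Z_i$, the action $a$ reports $x$, and it is optimal among the actions reporting $x$ against some $\nu\in\Delta(Z_{-i})$ whose marginal on $H_{-i}$ is $\beta$.*

*A* conjecture at $\beta$ *is a measure $\nu\in\Delta(Z_{-i})$ with marginal $\beta$, for some convention $Z$.*

A convention is thus a self-consistent way of choosing the additional reports while signal reports are held at the truth.

**Definition 3.** *A mechanism* secures $x$ at $\beta$ *if a conjecture at $\beta$ exists and, against every such conjecture, best responses exist and all report $x$. It* secures a domain $S$ *if it secures $x$ at $\beta$ for all $i$ and all $(x,\beta)\in S_i$.*

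Suppose the additional report is a forecast of the other signals that affects its author's payment only through a strictly proper scoring rule. Then every convention prescribes sincere forecasts, and security is the usual strict incentive to report one's signal.

## 3. THE ELICITABLE DOMAINS

### 3.1 An Upper Bound

For a mechanism $M$, let $U_i^M(x)\subseteq B_i$ be the set of hierarchies at which it secures $x$.

**Theorem 1.** *(a) If a domain is not stochastically relevant, no mechanism secures it, and none has a quasi-strictly truthful equilibrium on it.*

*(b) If $M$ is compact, the sets $U_i^M(x)$, $x\in\Theta_i$, are open and pairwise disjoint. Hence a compact mechanism secures only separated domains.*

*Proof.* Part (a) is the argument of [28, Theorem 1]. Types $(x,\beta)$ and $(y,\beta)$ have the same conjectures, and the same best responses to any strategies of the others. A best response cannot report both $x$ and $y$. This also gives the disjointness in (b).

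Now let $M$ be compact. Expected payoff is jointly continuous in the action and in $\nu\in\Delta(H_{-i}\times A_{-i})$. Any sequence of such pairs has a convergent subsequence. Optimality, marginals, and concentration on a closed set all pass to the limit.

Let $Z_i^0$ consist of the pairs $((x,\beta),a)$ with $\gamma_i(a)=x$. Let $Z_i^{k+1}$ consist of those for which $a$ is optimal, among the actions reporting $x$, against some $\nu\in\Delta(Z^k_{-i})$ with marginal $\beta$. These sets decrease in $k$. They are closed by the preceding paragraph.

Each $Z_i^k$ projects onto $H_i$. This is clear for $k=0$. For the induction step, a continuous surjection between compact metric spaces induces a surjection on probability measures. So every $\beta$ is the marginal of some $\nu\in\Delta(Z_{-i}^k)$, and an optimal action exists in the compact set $\gamma_i^{-1}(x)$.

Therefore $Z_i^\infty=\bigcap_kZ_i^k$ is closed and projects onto $H_i$. The profile $Z^\infty$ is a convention: for a pair in $Z_i^\infty$, take a limit point of the measures justifying it at the successive stages. Every convention is contained in every $Z^k$, by induction. So the conjectures at $\beta$ are exactly the measures on $Z_{-i}^\infty$ with marginal $\beta$, and at least one exists.

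Suppose $\beta^l\to\beta$ and $\beta^l\notin U_i^M(x)$. Choose conjectures $\nu^l$ at $\beta^l$ and best responses $a^l$ that do not report $x$. A limit point of $(\nu^l,a^l)$ is a conjecture at $\beta$ together with a best response that does not report $x$. Hence $\beta\notin U_i^M(x)$, and $U_i^M(x)$ is open.

Finally, if $M$ secures $S$ and $x\neq y$, then $U_i^M(y)$ is an open set that contains $S_i(y)$ and misses $S_i(x)$. □

### 3.2 A Tight Bound for General Mechanisms

#### 3.2.1 Moments

Both of our mechanisms use countably many coordinates for hierarchies. We define them recursively, for all agents at once.

- A *feature* of agent $j$ is a function on $H_j$ of the form $f(x,\beta)=\mathbf 1[x=c]\,\mu_1(\beta)\cdots\mu_m(\beta)$. Here $c\in\Theta_j$, $m\ge0$, and the factors are moments of agent $j$. Its *order* is the largest order of a factor, or $0$ if $m=0$.
- A *moment* of agent $i$ is a function on $B_i$ of the form $\mu(\beta)=\int\prod_{j\ne i}f_j\,d\beta$, where $f_j$ is a feature of agent $j$. Its order is one more than the largest order of the $f_j$.

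Moments of order one are the probabilities of the others' signal profiles. Treating moments as formal expressions, enumerate those of agent $i$ as $\mu_{i,1},\mu_{i,2},\dots$, and write $\mu_i$ for the whole sequence. Let $g_{i,r}=\prod_{j\neq i}f_j$ be the integrand of $\mu_{i,r}$. Let $L(i,r)$ list, with multiplicity, the indices $(j,s)$ of the moments that are factors of $g_{i,r}$. This list is finite, and its members have lower order than $\mu_{i,r}$. All features and moments take values in $[0,1]$.

**Lemma 1.** *The map $\mu_i:B_i\to[0,1]^{\mathbb N}$ is a homeomorphism onto its image.*

*Proof.* We show by induction that agent $j$'s features of order at most $k$ are continuous functions on $X_j^k$ that separate its points. This is clear for $k=0$.

Suppose it holds for $k$. The linear span of these features contains the constants and is closed under multiplication. By the Stone–Weierstrass theorem, the products $\prod_{j\ne i}f_j$ span a dense subspace of $C(X_{-i}^k)$. So the moments of order at most $k+1$ are continuous functions of the marginal of $\beta$ on $X_{-i}^k$, and they determine that marginal. This proves the claim for $k+1$.

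Thus $\mu_i$ is a continuous injection on a compact space. □

#### 3.2.2 Hierarchical Peer Prediction

Define positive weights, by recursion on the order, and a norm on bounded sequences:
$$w_{i,r}=\frac{2^{-r-2}}{1+\sum_{(j,s)\in L(i,r)}1/w_{j,s}},\qquad \|v\|_i^2=\sum_rw_{i,r}^2v_r^2 .$$
*Hierarchical Peer Prediction* on a domain $S$ has two steps.

1. Each agent $i$ announces a type $a_i=(\hat x_i,\hat\beta_i)\in S_i$. Her reported signal is $\hat x_i$.
2. She is paid $-\|\mu_i(\hat\beta_i)-g_i(a_{-i})\|_i^2\in[-1,0]$, where $g_i=(g_{i,r})_r$.

**Theorem 2.** *If $S$ is stochastically relevant, Hierarchical Peer Prediction secures $S$, and announcing one's own type is a strict equilibrium on $S$.*

*Proof.* Against a measure $\nu$, put $e(\nu)=\mathbb E_\nu[g_i(a_{-i})]$. Up to a term she does not control, agent $i$'s expected payment is $-\|\mu_i(\hat\beta_i)-e(\nu)\|_i^2$.

Suppose her type is $(x,\beta)\in S_i$ and $e(\nu)=\mu_i(\beta)$. By Lemma 1, an optimal announcement has $\hat\beta_i=\beta$. By stochastic relevance, the only such announcement is $(x,\beta)$. We have $e(\nu)=\mu_i(\beta)$ when the others announce their own types. So doing this is a strict equilibrium and defines a convention.

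It remains to prove that $e(\nu)=\mu_i(\beta)$ for every conjecture at $\beta$. Fix a convention $Z$. Let $D$ be the supremum of $\|\mu_j(\hat\beta)-\mu_j(\beta')\|_j$ over all agents $j$ and all pairs $((y,\beta'),(y,\hat\beta))\in Z_j$ with $(y,\beta')\in S_j$. Take $D=0$ if there are no such pairs. Then $D\le1$.

Let $(x,\beta)\in S_i$, and let $\nu\in\Delta(Z_{-i})$ have marginal $\beta$. With $\nu$-probability one, the others have types in $S$, report their true signals, and misstate each moment $\mu_{j,s}$ by at most $D/w_{j,s}$. All factors of $g_{i,r}$ lie in $[0,1]$, so
$$\|e(\nu)-\mu_i(\beta)\|_i\le\sum_rw_{i,r}\sum_{(j,s)\in L(i,r)}\frac D{w_{j,s}}\le\frac D4. \tag{1}$$

If $(x,\hat\beta)$ is optimal against $\nu$ among the announcements reporting $x$, it does at least as well as $(x,\beta)$. Hence $\|\mu_i(\hat\beta)-e(\nu)\|_i\le D/4$, and so $\|\mu_i(\hat\beta)-\mu_i(\beta)\|_i\le D/2$. Every pair in the definition of $D$ is justified by such a $\nu$. Therefore $D\le D/2$, so $D=0$, and (1) completes the proof. □

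### 3.3 A Tight Bound for Compact Mechanisms

The action sets above need not be compact, and closing them can put two signals with the same hierarchy on the menu. For separated domains we use a different construction. It rests on the fact that the value of an option to bet is a function of the bettor's beliefs. By adjusting stakes, we can make one report more valuable than the others on any prescribed open set.

#### 3.3.1 Questions and Securities

Let $\Xi$ be the countable set of finitely supported integer sequences. For $\xi\in\Xi$ put
$$N(\xi)=1+\sum_r|\xi_r|,\qquad \pi(\xi)\propto\prod_{r:\,\xi_r\ne0}2^{-r}\xi_r^{-2}.$$
We can normalize $\pi$ to a probability distribution because $\prod_r\big(1+2^{-r}\sum_{z\ne0}z^{-2}\big)$ is finite.

A *question* is a pair $(\xi,\tau)$, with $\xi$ drawn from $\pi$ and the *price* $\tau$ uniform on $[-N(\xi),N(\xi)]$. For agent $i$, its order is the largest order of a moment $\mu_{i,r}$ with $\xi_r\ne0$, or $1$ if $\xi=0$. An answer is a bit $b_i$. The *sincere* answer at $\beta$ is
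$$b_i=\mathbf 1[\xi\cdot\mu_i(\beta)>\tau].$$

**Lemma 2.** *For each feature $f$ of agent $j$, there is a bounded function $\hat f$ of her reported signal, her question and her answer with the following property. If type $(x,\beta)$ reports $x$ and sincerely answers almost every question of order at most that of $f$, then $\mathbb E[\hat f]=f(x,\beta)$.*

*Proof.* Let $f=\mathbf 1[x=c]\,\mu_{j,r_1}\cdots\mu_{j,r_m}$, and let $x_j$ be the reported signal. If $m=0$, take $\hat f=\mathbf 1[x_j=c]$.

Otherwise, for nonempty $J\subseteq\{1,\dots,m\}$, let $\xi^J$ be the sum over $l\in J$ of the unit sequences at positions $r_l$. Put
$$\hat f=\mathbf 1[x_j=c]\;b_j\,\mathbf 1[\tau>0]\,\frac{\tau^{m-1}}{(m-1)!}\sum_J(-1)^{m-|J|}\,\mathbf 1[\xi=\xi^J]\,\frac{2N(\xi^J)}{\pi(\xi^J)}.$$
This is bounded, since only finitely many $\xi$ contribute. Write $z_l=\mu_{j,r_l}(\beta)\ge0$. Integrating over the price gives
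$$\mathbb E[\hat f]=\mathbf 1[x=c]\,\frac1{m!}\sum_J(-1)^{m-|J|}\Big(\sum_{l\in J}z_l\Big)^m=\mathbf 1[x=c]\,z_1\cdots z_m .$$
The last step is the polarization identity. □

For $g_{i,r}=\prod_{j\ne i}f_j$, define the *security* $Y_{i,r}=\prod_{j\ne i}\hat f_j$. It depends only on the reports, questions and answers of the other agents. Put
$$Y_{i,\xi}=\sum_r\xi_rY_{i,r},\qquad K_i(\xi)=N(\xi)+\sum_r|\xi_r|\sup|Y_{i,r}| .$$

#### 3.3.2 One-Bet Peer Prediction

The mechanism is specified by measurable *stake adjustments* $\sigma_i(x,\xi,\tau)\in[-1,1]$.

1. Each agent $i$ reports a signal $x_i$.
2. The mechanism draws one question for each agent, independently, and shows it to her alone. She accepts ($b_i=1$) or declines ($b_i=0$).
3. If her question was $(\xi,\tau)$, agent $i$ is paid
$$b_i\,\frac{2+\sigma_i(x_i,\xi,\tau)}{3K_i(\xi)}\,(Y_{i,\xi}-\tau)\in[-1,1].$$

An action consists of a signal report and a *plan* $\alpha_i$, a measurable function giving the probability of accepting each question. Plans that agree almost everywhere are identified.

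For a bounded measurable function $\sigma$ on questions, define
$$\Lambda_i[\sigma](\beta)=\sum_\xi\lambda_i(\xi)\int_{-N(\xi)}^{N(\xi)}\sigma(\xi,\tau)\,\big(\xi\cdot\mu_i(\beta)-\tau\big)_+\,d\tau,\qquad\lambda_i(\xi)=\frac{\pi(\xi)}{6N(\xi)K_i(\xi)}.$$
This will be the value that the adjustment $\sigma$ adds for a sincere bettor. The map $\Lambda_i$ is linear. Each integral is at most $4N(\xi)^2\sup|\sigma|$ in absolute value, and $K_i\ge N$, so $|\Lambda_i[\sigma]|\le\sup|\sigma|$.

**Lemma 3.** *For every open $U\subseteq B_i$ there is a $\sigma$ with $|\sigma|\le1$ such that $\Lambda_i[\sigma]$ is positive on $U$ and zero outside $U$.*

*Proof.* We first show that for every $d$ and every infinitely differentiable $\varphi:\mathbb R^d\to\mathbb R$, some bounded $\sigma$ satisfies
$$\Lambda_i[\sigma]=\varphi(\mu_{i,1},\dots,\mu_{i,d}). \tag{2}$$

Only the values of $\varphi$ on $[0,1]^d$ matter. After multiplying by a smooth cutoff, we may extend it to a smooth function whose period in each coordinate is that of the cosine. Its Fourier series is
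$$\varphi(z)=\sum_{\xi\in\mathbb Z^d}\psi_\xi(\xi\cdot z),\qquad\psi_\xi(u)=\rho_\xi\cos(u+\omega_\xi),$$
where $|\rho_\xi|$ decays faster than every power of $N(\xi)$.

Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $G_\xi(u)=\chi(u+N(\xi))\,\psi_\xi(u)$. Then $G_\xi$ and $G_\xi'$ vanish at $-N(\xi)$, and $|G_\xi''|$ is at most a fixed multiple of $|\rho_\xi|$. For $|u|\le N(\xi)-1$, Taylor's formula gives
$$\psi_\xi(u)=G_\xi(u)=\int_{-N(\xi)}^{N(\xi)}G_\xi''(\tau)\,(u-\tau)_+\,d\tau .$$

Regard $\mathbb Z^d$ as a subset of $\Xi$. Set $\sigma(\xi,\tau)=G_\xi''(\tau)/\lambda_i(\xi)$ on this subset, and $\sigma=0$ elsewhere. On $\mathbb Z^d$ we have $1/\pi(\xi)=O(N(\xi)^{2d})$ and $K_i(\xi)=O(N(\xi))$, with constants depending on $d$. So $1/\lambda_i(\xi)$ grows polynomially, and $\sigma$ is bounded. Since $|\xi\cdot\mu_i|\le N(\xi)-1$, equation (2) follows.

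If $U$ is empty, take $\sigma=0$. Otherwise, by Lemma 1, $U$ is a countable union of sets
$$\{\beta:(\mu_{i,1}(\beta),\dots,\mu_{i,d_l}(\beta))\in O_l\},\qquad l\ge1,$$
with each $O_l$ an open ball. Choose a smooth $\varphi_l$ that is positive on $O_l$ and zero elsewhere, and let $\sigma_l$ represent it as in (2). Then $\sigma=\sum_l2^{-l}\sigma_l/(1+\sup|\sigma_l|)$ has the required properties. □

**Theorem 3.** *For each $i$, let $U_i(x)$, $x\in\Theta_i$, be pairwise disjoint open subsets of $B_i$. There are stake adjustments for which One-Bet Peer Prediction is a compact mechanism $M$ with $U_i^M(x)=U_i(x)$ for all $i$ and $x$.*

*Truthful reports with sincere answers form a strict equilibrium on every type space in which each type $(x,\beta)$ of each agent $i$ has $\beta\in U_i(x)$. In particular, every separated domain is secured by such a mechanism.*

*Proof.* Let $\sigma_i(x,\cdot,\cdot)$ be the function that Lemma 3 provides for $U_i(x)$.

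*Compactness.* Give the plans the weak-\* topology of $L^\infty$ of the question distribution, in which they form a compact metrizable set. For fixed signal reports, the expected payment is a finite sum of terms
$$\mathbb E\Big[\kappa(q_1,\dots,q_n)\prod_{j\in J}\alpha_j(q_j)\Big],$$
where the $q_j$ are the independent questions, $J$ is a set of agents, and $\kappa$ is bounded. Approximate $\kappa$ in $L^1$ by finite sums of products of bounded functions of one question each, as in [15]. This approximates the term uniformly by continuous functions of the plans. So the payment is continuous.

*Answers.* Fix a convention. We show by induction on $k$ that its actions answer almost every question of order at most $k$ sincerely. For $k=0$ there are no such questions.

Assume the claim for $k$. Let $\nu$ be concentrated on the convention, with marginal $\beta$, and let $\xi$ have order at most $k+1$. The features entering $Y_{i,\xi}$ have order at most $k$. The others' questions are independent of each other and of their types and plans. Lemma 2 therefore gives
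$$\mathbb E_\nu[Y_{i,\xi}]=\xi\cdot\mu_i(\beta). \tag{3}$$
Stakes are positive, so accepting is strictly better than declining when $\xi\cdot\mu_i(\beta)>\tau$, and strictly worse when $\xi\cdot\mu_i(\beta)<\tau$. Ties have probability zero. The expected payment is additive over questions, so an optimal plan is sincere on almost all questions of order at most $k+1$, whichever signal is reported. This completes the induction.

*Signal reports.* Conjectures exist at every $\beta$, by the proof of Theorem 1. By the preceding step, (3) holds for all $\xi$ against any of them. It also holds when the others play truthfully and sincerely. In either case the sincere plan is uniquely optimal after any report $x$, and it earns
$$\Lambda_i[2](\beta)+\Lambda_i[\sigma_i(x,\cdot,\cdot)](\beta).$$
The first term does not depend on $x$. The second is positive if $\beta\in U_i(x)$ and zero otherwise. So if $\beta\in U_i(x)$, reporting $x$ with the sincere plan is the unique best response. If $\beta$ lies in none of the sets, all reports tie and none is secured. This proves $U_i^M(x)=U_i(x)$ and the equilibrium claim.

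*Separated domains.* Given a separated $S$, fix a metric on $B_i$ and take
$$U_i(x)=\Big\{\beta:\operatorname{dist}\big(\beta,S_i(x)\big)<\operatorname{dist}\Big(\beta,\bigcup_{y\ne x}S_i(y)\Big)\Big\},$$
with the distance to the empty set infinite. These sets are open and disjoint. By separation, $S_i(x)\subseteq U_i(x)$. □

## 4. KNOWLEDGE-FREE ELICITATION

The mechanisms of Section 3 take a domain as input. We now exhibit two large domains that depend only on the signal sets.

Draw an *arrow* from $(x,\beta)\in H_i$ to $t\in H_j$ if $\beta$ gives positive probability to agent $j$ having type $t$. We use three observations.

1. A domain that contains a type contains every type reachable from it by arrows.
2. Two types with the same hierarchy have the same outgoing arrows.
3. In a finite type space with fixed types and signals, the hierarchies depend continuously on the beliefs. Indeed, by induction on the order, every moment is a polynomial in the belief probabilities, and Lemma 1 applies.

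### 4.1 Finite Type Spaces

**Definition 4.** *A finite domain is* recurrent *if each of its types lies on a directed cycle of arrows.*

In words, each agent considers it possible that someone considers it possible, and so on, that she has her actual type. Let $R$ be the union of all finite, recurrent, stochastically relevant domains.

**Theorem 4.** *(a) $R$ is a stochastically relevant domain. Hence Hierarchical Peer Prediction on $R$, which depends only on $\Theta_1,\dots,\Theta_n$, secures $R$ and has a strict truthful equilibrium on every type space lying in $R$.*

*(b) A finite domain $F$ is contained in $R$ if and only if $F\cup S$ is stochastically relevant for every stochastically relevant domain $S$.*

*Proof.* We first check that $R$ is Borel. Fix finite sets of types, their signals, and a directed graph on them in which every vertex lies on a cycle. Consider the belief assignments that give positive probability to every edge of this graph, and give different hierarchies to any two types of an agent with different signals. By observation 3, they form an open subset of a product of simplices. The types they induce therefore form a countable union of compact sets. The set $R$ is the union of these over countably many choices, so it is Borel. It is belief-closed because it is a union of domains.

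Let $(y,\beta)\in R_i$, and suppose $(x,\beta)$ belongs to some stochastically relevant domain $S$. The type $(y,\beta)$ is reachable from itself. By observation 2, it is also reachable from $(x,\beta)$. By observation 1, it belongs to $S$. Hence $x=y$.

Taking $S$ to be any of the domains forming $R$ shows that $R$ is stochastically relevant, and Theorem 2 gives (a). Taking $S$ arbitrary shows that $R\cup S$ is stochastically relevant, which gives one direction of (b).

For the other direction, suppose $F\not\subseteq R$. If $F$ is not stochastically relevant, neither is $F\cup R$. Otherwise some $(x,\beta)\in F_i$ lies on no cycle. Choose $y\ne x$. Let $S$ consist of $(y,\beta)$ and all types reachable from $(x,\beta)$ by one or more arrows. This is a finite domain. Apart from $(y,\beta)$, it is contained in $F$. The only type in $F_i$ with hierarchy $\beta$ is $(x,\beta)$, which is not in $S$. So $S$ is stochastically relevant, while $F\cup S$ is not. □

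Part (b) says in what sense $R$ is maximal. Its finite subdomains are exactly the finite domains that a designer can accommodate without giving up anything else.

**Corollary 1.** *For every $n\ge2$, one mechanism with bounded payments, depending only on the signal sets, is secure and has a strict truthful equilibrium on every stochastically relevant information structure. The same mechanism has these properties on every finite type space that induces a stochastically relevant domain and whose beliefs come from subjective priors with a common support, under which every type has positive probability.*

*Proof.* In such a type space, if one type gives positive probability to another, the converse also holds. So every type lies on a cycle of length two, and the type space lies in $R$. Information structures are a special case. □

### 4.2 Compact Mechanisms

The *graph* of a signal structure $p$ has a vertex $(i,x)$ for every agent and signal. It has an edge from $(i,x)$ to $(j,y)$ when $j\ne i$ and $p_i(\theta_j=y\mid x)>0$. Its edges are exactly the arrows of $S^p$.

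**Definition 5.** *A signal structure is* connected *if its graph is strongly connected. It has* full support *if every $p_i(\cdot\mid x)$ does.*

Every full-support structure is connected. A structure in which all agents always observe the same signal is stochastically relevant but not connected.

**Theorem 5.** *(a) There is a One-Bet Peer Prediction mechanism, depending only on the signal sets, that secures every connected, stochastically relevant signal structure and has a strict truthful equilibrium on it.*

*For each such structure $p$ there is an $\varepsilon>0$ such that both conclusions extend to every type space in which each type of each agent $i$, with signal $x$, has a belief about $\theta_{-i}$ within total variation distance $\varepsilon$ of $p_i(\cdot\mid x)$.*

*(b) If a compact mechanism secures every full-support, stochastically relevant signal structure, then every signal structure it secures is connected and stochastically relevant. The same holds with "information structure" in place of "signal structure" in both places.*

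*Proof.* (a) Let $C$ be the union of the domains $S^p$ over connected, stochastically relevant $p$. Both conditions on $p$ are open, so $C$ is a countable union of compact sets and is a domain.

To show that $C$ is separated, let $p$ be connected and stochastically relevant. Suppose $\beta_i^{p^l}(x)\to\beta_i^p(y)$ for some signal structures $p^l$. Along a subsequence $p^l\to q$, so $\beta_i^q(x)=\beta_i^p(y)$ by observation 3.

By connectedness, every type of $S^p$ is reachable from $(y,\beta_i^p(y))$. By observations 1 and 2, every such type belongs to $S^q$. But $S^q_i$ has only one type with signal $x$. Hence
$$\beta_i^p(x)=\beta_i^q(x)=\beta_i^p(y),$$
and stochastic relevance gives $x=y$. Theorem 3 now supplies the mechanism, with open sets $U_i(x)\supseteq C_i(x)$.

For the second claim, define $c_{i,r}=1+\sum_{(j,s)\in L(i,r)}c_{j,s}$ recursively. In a type space as described, every type $(x,\beta)$ of agent $i$ satisfies
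$$|\mu_{i,r}(\beta)-\mu_{i,r}(\beta_i^p(x))|\le c_{i,r}\,\varepsilon .$$
This follows by induction on the order. Replacing the others' types by the types of $S^p$ with the same signals changes $g_{i,r}$ by at most $(c_{i,r}-1)\varepsilon$. The result is a $[0,1]$-valued function of $\theta_{-i}$. Its expectation changes by at most $\varepsilon$ when the agent's belief is replaced by $p_i(\cdot\mid x)$.

By Lemma 1, $U_i(x)$ contains a neighborhood of $\beta_i^p(x)$ specified by finitely many moments. There are finitely many pairs $(i,x)$. So for small $\varepsilon$ every type satisfies $\beta\in U_i(x)$, and Theorem 3 applies.

(b) Stochastic relevance is necessary by Theorem 1. Suppose the mechanism $M$ secures a structure $p$ that is not connected. There is a nonempty proper set $W$ of vertices with no edge leaving it. It contains a vertex of every agent. Choose $(j,x)\notin W$ and $(j,y)\in W$.

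Call a signal structure $q$ an *imitation* if it agrees with $p$ at all vertices of $W$ and satisfies $q_j(\cdot\mid x)=p_j(\cdot\mid y)$. The vertices of $W$ have the same hierarchies under $p$ and $q$. Hence $\beta_j^q(x)=\beta_j^p(y)$.

Suppose some imitation is a limit of full-support, stochastically relevant structures $p^l$. Then the hierarchies $\beta_j^{p^l}(x)\in U_j^M(x)$ converge to $\beta_j^p(y)\in U_j^M(y)$. This contradicts Theorem 1(b). It remains to find such an imitation.

For signal structures, change $p$ at the vertex $(j,x)$ only. The full-support, stochastically relevant structures are dense, because $|\Theta_{-i}|\ge2$ for every $i$.

For information structures, let $P$ be a prior generating $p$. Let $Q$ be $P$ conditioned on all agents' signals lying in $W$. Since no edge leaves $W$, the prior $Q$ gives positive probability to each vertex of $W$ and has the same posteriors there as $P$. It gives probability zero to $\theta_j=x$. Let $Q'$ set $\theta_j=x$ and draw $\theta_{-j}$ from $p_j(\cdot\mid y)$.

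Full-support, stochastically relevant priors are dense, since stochastic relevance fails only on a finite union of proper algebraic subsets of the simplex. Choose such a prior $P^l$ within distance $l^{-2}$ of
$$(1-1/l)\,Q+(1/l)\,Q'.$$
Its posteriors at the vertices of $W$ converge to those of $p$. The event $\theta_j=x$ has probability $1/l+O(l^{-2})$, so the posterior at $(j,x)$ converges to $p_j(\cdot\mid y)$. The remaining posteriors converge along a subsequence. The limit is an imitation. □

## 5. DISCUSSION

### 5.1 Elicitability

Theorems 1–3 answer Zhang and Chen's question about elicitability without a common prior, under the requirement of security. Stochastic relevance remains the exact condition once it is imposed on hierarchies and across the whole domain. Compactness strengthens it to separation. The results also cover any query with a unique correct answer in a finite set, since that answer can play the role of the signal.

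Their question about serving all stochastically relevant information structures has two answers. A secure mechanism can do it (Corollary 1), but a secure compact mechanism cannot (Theorem 5). The obstruction appears even with identical signals. An agent who is certain that everybody saw $y$ has almost the same hierarchy as an agent who, under a nearby full-support prior, saw a very rare signal $x$.

### 5.2 Comparison with Previous Mechanisms

Hierarchical Peer Prediction on $R$ covers every structure covered by the main theorem of [28]. It also covers two agents, stochastically relevant priors that fail the second-order condition, and priors that differ across agents or are privately known. Its cost is a richer report. In a finite type space, an agent in effect describes all the types reachable from her own.

One-Bet Peer Prediction asks for a signal and one bit, and Theorem 5(a) shows that it tolerates small private deviations from the underlying beliefs. It does not cover disconnected structures, some of which Knowledge-Free Peer Prediction handles through the choice of off-path beliefs. The bet cannot be dropped: no mechanism that asks only for signals secures both priors in the example of Section 2. With signals alone, the regions of truthful reporting are convex cells of first-order beliefs [11]. With one bet, they can be any disjoint open sets of hierarchies.

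### 5.3 Future Directions

Our results concern what is possible in principle, and they leave three matters open.

1. The incentives are strict but can be very small, and the questions can involve beliefs of high order. It would be useful to find the best margin attainable on a given domain.
2. Security assumes that the others report their signals truthfully. As is usual without verification [24], we do not rule out uninformative equilibria. We have not studied how to make truth-telling the best-paid equilibrium without a common prior.
3. Lemma 3 is applied to finitely many disjoint open sets. Infinite signal sets will need a different construction.

## 6. REFERENCES

[1] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Incomplete information. Working paper, 1992.

[2] A. Baillon and Y. Xu. Simple bets to elicit private signals. *Theoretical Economics*, 16(3):777–797, 2021.

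[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

[4] G. M. Becker, M. H. DeGroot, and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 9(3):226–232, 1964.

[5] D. Bergemann, S. Morris, and S. Takahashi. Interdependent preferences and strategic distinguishability. *Journal of Economic Theory*, 168:329–371, 2017.

[6] A. Brandenburger and E. Dekel. Hierarchies of beliefs and common knowledge. *Journal of Economic Theory*, 59(1):189–198, 1993.

[7] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Transactions on Information Theory*, 39(3):999–1013, 1993.

[8] C. P. Chambers and N. S. Lambert. Dynamic belief elicitation. *Econometrica*, 89(1):375–414, 2021.

[9] E. Dekel, D. Fudenberg, and S. Morris. Topologies on types. *Theoretical Economics*, 1(3):275–309, 2006.

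[10] E. Dekel, D. Fudenberg, and S. Morris. Interim correlated rationalizability. *Theoretical Economics*, 2(1):15–40, 2007.

[11] R. Frongillo and J. Witkowski. A geometric perspective on minimal peer prediction. *ACM Transactions on Economics and Computation*, 5(3), 2017.

[12] A. Heifetz and Z. Neeman. On the generic (im)possibility of full surplus extraction in mechanism design. *Econometrica*, 74(1):213–233, 2006.

[13] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66(1):23–38, 1999.

[14] J.-F. Mertens and S. Zamir. Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory*, 14(1):1–29, 1985.

[15] P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10(4):619–632, 1985.

[16] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9):1359–1373, 2005.

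[17] Z. Neeman. The relevance of private information in mechanism design. *Journal of Economic Theory*, 117(1):55–77, 2004.

[18] M. Oury and O. Tercieux. Continuous implementation. *Econometrica*, 80(4):1605–1637, 2012.

[19] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306(5695):462–466, 2004.

[20] D. Prelec. Bilateral Bayesian truth serum: The n×m signals case. Working paper, 2021.

[21] G. Radanovic and B. Faltings. Incentives for subjective evaluations with private beliefs. In *Proceedings of AAAI*, 2015.

[22] M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17(4):1856–1879, 1989.

[23] G. Schoenebeck and F.-Y. Yu. Two strongly truthful mechanisms for three heterogeneous agents answering one question. *ACM Transactions on Economics and Computation*, 10(4), 2022.

[24] B. Waggoner and Y. Chen. Information elicitation sans verification. In *ACM EC Workshop on Social Computing and User Generated Content*, 2013.

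[25] M. Whitmeyer. Principal revelations of the revelation principle. arXiv:2611.30612, 2026.

[26] J. Witkowski and D. C. Parkes. Peer prediction without a common prior. In *Proceedings of ACM EC*, pages 964–981, 2012.

[27] J. Witkowski and D. C. Parkes. A robust Bayesian truth serum for small populations. In *Proceedings of AAAI*, 2012.

[28] P. Zhang and Y. Chen. Elicitability and knowledge-free elicitation with peer prediction. In *Proceedings of AAMAS*, 2014.
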